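# Minimax Probability Estimates for Multi-class Softmax Models from a Two-class Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise coupling fits about $k^2/2$ two-class models in order to estimate $k$ class probabilities. We ask whether a cleverer use of the two-class learner could need less data. Suppose that the true probabilities are the softmax of $k$ scores from a class of at most $N$ functions bounded by $B$. Suppose also that this class can be reached only through an oracle that optimizes any objective over $m\ge2$ of its members. For $n$ training examples, $N\ge k^{200m}$, $B\ge\ln(100kn)$, and any budget between $2k^2$ and $\sqrt N$ adaptive calls, we prove that the minimax squared error is, up to absolute constants,

$$\min\Big\{1,\ \frac{k^2\ln N}{(m-1)n},\ B\sqrt{\frac{k\ln N}{n}}\Big\}.$$

For $m=2$, the second term is attained by the first coupling method of Wu, Lin, and Weng (2004), and the third by boosting. Fitting all scores jointly gives $k\ln N/n$. Thus, where the second term is the smallest, every such reduction to two-class problems loses a factor of order $k$ in the worst case, and pairwise coupling loses no more. We also prove a quadratic lower bound for statistical query algorithms in an explicit model with one relevant feature per class.

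**Keywords:** pairwise coupling, probability estimates, learning reductions, minimax rates, oracle lower bounds

## 1. Introduction

Many multi-class methods are built from a two-class learner. Pairwise coupling is a standard example. For each two classes $i$ and $j$, one fits an estimate $r_{ij}$ of $P(y=i\mid y\in\{i,j\},\mathbf x)$. These numbers are then combined into an estimate of $p_i=P(y=i\mid\mathbf x)$, $i=1,\dots,k$. Hastie and Tibshirani (1998) and Wu et al. (2004) study how the combination should be done.

Behind that work is a larger question: how accurate can multi-class probabilities be if we can solve only two-class problems? Coupling looks wasteful. If each class has one score function, coupling estimates it $k-1$ times, once for each opponent. One might hope to avoid the waste by merging classes, reweighting the data, or passing the result of one fit to the next.

This paper answers the question in the worst case over correctly specified softmax models with a large finite score class. We represent the learner by an oracle that optimizes any objective over $m$ score functions at once. A two-class learner has $m=2$, and joint training has $m=k$. The reduction has no other access to the score class. It may make up to $\sqrt N$ calls, where $N$ is the size of the class, and may compute without limit between calls.

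Under lower bounds on $N$ and on the permitted range of the scores, stated in Theorem 1, we find the best achievable risk up to absolute constants. There are three consequences.

- With $m=2$, no reduction improves by more than a constant factor on the better of pairwise coupling and boosting. If the sample or the score range is large enough, coupling alone is optimal, and its risk is of order $k$ times that of joint training.
- With $m=1$, the rate $1/n$ cannot be attained. A pair is the smallest unit that gives this rate.
- For $m\ge2$, the loss against joint training in the coupling regime is of order exactly $k/m$.

The lower bound rests on the fact that probabilities depend only on differences of scores. We construct models in which one score, seen alone, says almost nothing about the labels. Any $m$ true scores can then be hidden among decoys, so that the oracle is unlikely ever to return one.

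Section 2 reviews earlier work, and Section 3 states the main result. Sections 4 and 5 give the upper and lower bounds. Section 6 treats an explicit score class, and Section 7 compares the methods. The paper is theoretical, and proofs are in the appendices.

## 2. Survey of Existing Results

### 2.1 Method by Wu, Lin, and Weng

The first approach of Wu et al. (2004) returns the probability vector $\mathbf q$ that solves

$$q_i=\sum_{j:j\ne i}\frac{q_i+q_j}{k-1}\,r_{ij},\qquad i=1,\dots,k. \tag{1}$$

They identify $\mathbf q$ as the stationary distribution of a Markov chain and examine its stability by experiments, but give no risk bound. Related chains are used for ranking from pairs (Negahban et al., 2017) and from larger subsets (Maystre and Grossglauser, 2015).

For trees and output codes, Beygelzimer et al. (2009) bound the multi-class error by the errors of the two-class models. Such a bound concerns a given reduction, and does not say how much data the best reduction needs.

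### 2.2 Result by Daniely, Sabato, and Shalev-Shwartz

The closest comparison of sample sizes is by Daniely et al. (2012). For linear classifiers in $d$ dimensions, they show that the all-pairs hypothesis class has dimension $dk^2$, against $dk$ for one score per class, up to logarithmic factors. Their quadratic bound reflects the larger size of the all-pairs class. Ours holds although the truth has one score per class, and it covers adaptive reductions with arbitrary outputs.

### 2.3 Lower Bounds for Restricted Learners

Under average-case hardness assumptions, efficient learners can need extra data (Daniely et al., 2013). Awasthi et al. (2015) use planted clique to prove a regret bound of this kind for online labeling with arbitrary payoffs on pairs of items. In our problem two classes interact only through a difference of scores, which calls for a different construction.

Unconditional oracle lower bounds are known for online learning (Hazan and Koren, 2016), for the cost of weak learning in multi-class boosting (Brukhim et al., 2021), and for parallel boosting (Karbasi and Larsen, 2024). We borrow from this literature the idea of a random instance on which the oracle's answers are uninformative. To our knowledge, no earlier result shows that all reductions to a two-class optimization oracle need quadratically many examples in $k$.

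## 3. Our Main Result

### 3.1 Models and Reductions

Fix an infinite input space $\mathcal X$, such as a Euclidean space, and integers $k\ge2$ and $1\le m\le k$. An *instance* consists of a set $G$ of at most $N$ functions $\mathcal X\to[-B,B]$, a distribution of $\mathbf x$, and true scores $f_1,\dots,f_k\in G$. Labels follow

$$p_i(\mathbf x)=\frac{e^{f_i(\mathbf x)}}{\sum_{j=1}^k e^{f_j(\mathbf x)}}. \tag{2}$$

The training set consists of $n$ independent examples $(\mathbf x_t,y_t)$. All maps are assumed measurable.

A *query* is any real-valued objective $\Phi(g_1,\dots,g_m)$ of $m$ functions. The oracle returns a minimizer in $G^m$, with ties broken arbitrarily, and reveals the returned functions completely. An *$(m,T)$-reduction* is a randomized procedure that receives the training set and the parameters, makes at most $T$ adaptive queries, and outputs a probability estimate $\mathbf q(\cdot)$.

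Fitting a two-class model $g-g'$ is one query with $m=2$. This remains true with any loss, weights, offsets, relabeling, or artificial data. The definition therefore includes output codes, label trees, and block coordinate descent, provided that each fit ranges over at most $m$ members of $G$.

We measure error by the squared Hellinger distance $H^2(\mathbf p,\mathbf q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ and by the excess Brier score $\|\mathbf p-\mathbf q\|_2^2$. They satisfy

$$\|\mathbf p-\mathbf q\|_2^2\le\|\mathbf p-\mathbf q\|_1^2\le4H^2(\mathbf p,\mathbf q). \tag{3}$$

Expectations are over the training set, the randomness of the reduction, and a new $\mathbf x$.

### 3.2 The Minimax Rate

Define

$$\psi=\min\Big\{1,\ \frac{k^2\ln N}{(m-1)n},\ B\sqrt{\frac{k\ln N}{n}}\Big\}, \tag{4}$$

where the second term is infinite if $m=1$.

**Theorem 1** *Assume $N\ge k^{200m}$ and $B\ge\ln(100kn)$.*

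*(i) There is an $(m,T)$-reduction with $E\,H^2(\mathbf p,\mathbf q)\le16\psi$ on every instance. One may take $T=2k^2$ if $m\ge2$, and $T=k\lceil2B\sqrt{n/(k\ln N)}\rceil$ if $m=1$.*

*(ii) For every $(m,T)$-reduction with $T\le\sqrt N$, there is an instance with*

$$E\,\|\mathbf p-\mathbf q\|_2^2\ge10^{-4}\psi.$$

*This holds even if the reduction knows the distribution of $\mathbf x$ and sees the test point before making its queries.*

*(iii) For the reduction in (i), the rule $\arg\max_iq_i$ has expected classification error at most $8\sqrt\psi$ above the Bayes error. For every reduction as in (ii), this excess is at least $\sqrt\psi/200$ on some instance.*

By (3), whenever $T$ lies between the budgets in (i) and (ii), the minimax risk is of order $\psi$ for all three losses in (3). Some limit on $T$ is needed in (ii). With $N$ queries a reduction can list $G$ and then train jointly by exhaustive search.

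## 4. Two Reductions That Attain the Rate

### 4.1 Coupling

Let $m\ge2$. Split the classes into $\lceil k/\lfloor m/2\rfloor\rceil$ groups of size at most $\lfloor m/2\rfloor$. Call the union of two groups a *block*, and let $\mathcal A$ be the family of blocks. Every two classes lie in a common block, and

$$|\mathcal A|\le\binom k2,\qquad\sum_{A\in\mathcal A}|A|\le\frac{k^2}{\lfloor m/2\rfloor}\le\frac{2k^2}{m-1}. \tag{5}$$

For a positive probability vector $\mathbf p$, write $p(A)=\sum_{i\in A}p_i$ and $\mathbf p^A=(p_i/p(A))_{i\in A}$.

**Algorithm 1**

1. For each block $A$, use one query to fit $|A|$ scores by maximum likelihood on the examples with labels in $A$. Let $\mathbf r^A(\mathbf x)$ be their softmax.
2. At a new $\mathbf x$, return the probability vector $\mathbf q$ that satisfies

$$\sum_{A:\,i\in A}\big(q(A)\,r^A_i-q_i\big)=0,\qquad i=1,\dots,k. \tag{6}$$

System (6) consists of the balance equations of the chain that jumps from $j$ to $i$ at rate $\sum_{A\ni i,j}r_i^A>0$. Hence it has a unique solution, which is positive. For $m=2$, step 1 is two-class logistic regression over $G$, and (6) is exactly (1).

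The following inequality does not depend on how the $\mathbf r^A$ were obtained.

**Theorem 2** *For any positive probability vectors $\mathbf p$ and $\mathbf r^A$, $A\in\mathcal A$, the solution of (6) satisfies*

$$H^2(\mathbf p,\mathbf q)\le4\sum_{A\in\mathcal A}p(A)\,H^2(\mathbf p^A,\mathbf r^A).$$

Appendix A gives the proof. Because of the weight $p(A)$, a block model is charged only where its own classes occur. This is the error that its training controls.

**Theorem 3** *For $2\le m\le k$, on every instance, Algorithm 1 has*

$$E\,H^2(\mathbf p,\mathbf q)\le\frac{16k^2\ln N}{(m-1)n}.$$

### 4.2 Boosting

The second reduction is the method of Frank and Wolfe (1956) applied to the log loss. It needs only $m=1$.

**Algorithm 2**

1. Set $F^0=0$ and $J=\lceil2B\sqrt{n/(k\ln N)}\rceil$.
2. For $s=0,\dots,J-1$, let $\mathbf q^s$ be the softmax of $F^s$. For each class $i$, find
$$h_i\in\arg\min_{g\in G}\sum_t\big(q_i^s(\mathbf x_t)-I_{\{y_t=i\}}\big)g(\mathbf x_t),$$
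and set $F_i^{s+1}=(1-\alpha_s)F_i^s+\alpha_sh_i$, where $\alpha_s=2/(s+2)$.
3. Return $\mathbf q^J$.

**Theorem 4** *For $B\ge1$ and $N\ge2$, on every instance, Algorithm 2 has $E\,H^2(\mathbf p,\mathbf q)\le10B\sqrt{k\ln N/n}$.*

This is a standard type of bound, obtained by the argument of Li and Barron (2000). Theorems 3 and 4 are proved in Appendix B.

Theorem 1(i) now follows by choosing the reduction that corresponds to the smallest term in (4). For the first term, use $H^2\le2$. If $m\ge2$ and the third term is the smallest, then $B\sqrt{n/(k\ln N)}\le k$, so Algorithm 2 makes $kJ\le2k^2$ queries.

The upper bound in Theorem 1(iii) follows from (3) and Jensen's inequality, since the excess error at $\mathbf x$ is at most $\|\mathbf p-\mathbf q\|_1$.

## 5. Our Lower Bound

We construct a random instance under the assumptions of Theorem 1. Note that they give $B\ge4$. Put

$$\gamma=\sqrt{\psi/200},\qquad k'=\lfloor k/2\rfloor,\qquad K=\lceil n\gamma^2/k'\rceil,\qquad\kappa=N^{1/20}. \tag{7}$$

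### 5.1 The True Scores

Call $1,\dots,k'$ the *left* classes and $k'+1,\dots,2k'$ the *right* classes. Let $\mathbf x$ be uniform on a set $\mathcal E$ of $k'K$ points, indexed by $(i,t)$ with $1\le i\le k'$ and $1\le t\le K$. The point $\mathbf x=(i,t)$ has two *endpoints*,

$$i(\mathbf x)=i,\qquad j(\mathbf x)=k'+1+\big((i+t)\bmod k'\big).$$

Each left class is an endpoint of $K$ points. Two classes share at most $\lceil K/k'\rceil$ points.

Let $\nu_0$ be the distribution with density $\varphi^2$, where

$$\varphi(u)=\frac2{\sqrt B}\cos\frac{2\pi(u-B/2)}B\quad\text{for }|u-B/2|\le B/4,$$

and $\varphi=0$ elsewhere. Let $\nu_+$ and $\nu_-$ be its shifts by $+\gamma$ and $-\gamma$, and let $\bar\nu=(\nu_++\nu_-)/2$.

For each $\mathbf x\in\mathcal E$, independently draw a uniform sign $\sigma_{\mathbf x}$ and a *mask* $U_{\mathbf x}\sim\nu_0$. Define

$$f_i(\mathbf x)=\begin{cases}U_{\mathbf x}+\gamma\sigma_{\mathbf x}&\text{if }i=i(\mathbf x),\\ U_{\mathbf x}&\text{if }i=j(\mathbf x),\\ -B&\text{otherwise.}\end{cases} \tag{8}$$

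All functions in this section equal $-B$ outside $\mathcal E$. The two endpoint scores lie in $[0,B]$. As in secret sharing, their difference determines $\sigma_{\mathbf x}$, while either one alone says little about it.

### 5.2 The Decoys

Let $S$ be a set of $m$ classes. A point is *inner* if both of its endpoints are in $S$, and *outer* if exactly one is. A random *kit of type $S$* is built from independent draws as follows.

1. For each inner point $\mathbf x$, draw $U'_{\mathbf x}\sim\nu_0$.
2. For each $i\in S$, draw $V=\lceil\kappa^4\rceil$ *outer parts*. An outer part assigns an independent value to each outer point with endpoint $i$. The values have law $\bar\nu$ if $i$ is a left class, and $\nu_0$ otherwise.
3. For each $i\in S$ and each of its outer parts, form functions that agree with that outer part and equal $-B$ wherever $i$ is not an endpoint. On the inner points with endpoint $i$, use the following values.
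   - If $i$ is a left class, use $U'_{\mathbf x}+\gamma\sigma'_{\mathbf x}$, and include one function for *every* sign pattern $\sigma'$ on these points.
   - Otherwise, use $U'_{\mathbf x}$.

For each $S$, draw $R=\lceil\kappa^{11}\rceil$ kits, independently of each other and of $(\sigma,U)$. Let $G_0$ be the union of all kits, and put

$$G=G_0\cup\{f_1,\dots,f_k\}.$$

The decoys carry no information about $\sigma$. Nevertheless, any $m$ true scores look like part of one more kit. Appendix C shows that $|G|\le N$ and that, with high probability, the oracle returns only decoys. The reduction must then estimate all $k'K$ signs directly from the labels. This gives the lower bounds in Theorem 1.

The two nontrivial terms in (4) correspond to two limits on the construction. Listing all inner sign patterns must not make $G$ too large, which gives the coupling term. The masks must hide the outer signs, which gives the boosting term.

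## 6. An Explicit Score Class

Theorem 1 concerns a class that is too large to list. We next give evidence that the quadratic cost persists when $G$ is explicit. Let $G$ consist of the coordinates of $\mathbf x\in\mathbb R^N$. Then (2) is multinomial logistic regression with one unknown relevant feature per class.

A statistical query algorithm (Kearns, 1998) accesses the distribution only by requesting $E\,\phi(\mathbf x,y)$ for functions $\phi$ with values in $[0,1]$. Each answer may be wrong by up to a tolerance $\tau$.

**Theorem 5** *Let $2\le t\le k$ be integers, and let $N\ge k^{20}$ be a multiple of $k$. Consider any algorithm that makes at most $N^{t/2}/4$ statistical queries of tolerance $t^2/k^2$ and outputs a classifier. There is a model of the above form, with features in $[0,3k^2\ln k]$ and Bayes error at most $1/k^2$, and there are valid answers, such that with probability at least $1/2$ the classifier has error at least $1/2-t^2/k^2$.*

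Appendix D gives the proof. In the usual correspondence, $n$ examples are represented by the oracle VSTAT$(n)$, whose tolerance is never below $1/n$ (Feldman et al., 2017). So for $N=k^{20}$, a statistical query algorithm with polynomially many queries needs $n=\Omega(k^2)$.

In comparison, Algorithm 1 with $m=2$ runs in polynomial time here, and reaches any fixed excess error with $O(k^2\ln k)$ examples. Exhaustive joint training needs $O(k\ln k)$ examples.

## 7. Relations Between Different Methods

Table 1 collects the rates. The first two rows are attained by Algorithms 2 and 1. The last follows from Lemma 6 in Appendix B.

| Method | Scores per fit | Bound on $E\,H^2$ |
|---|---|---|
| Boosting | $1$ | $10B\sqrt{k\ln N/n}$ |
| Pairwise coupling (1) | $2$ | $16k^2\ln N/n$ |
| Block coupling (6) | $m$ | $16k^2\ln N/((m-1)n)$ |
| Joint maximum likelihood | $k$ | $2k\ln N/n$ |

Table 1: Risk bounds under model (2).

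Take $m=2$ and the assumptions of Theorem 1. Comparing the terms of (4) shows that pairwise coupling is optimal up to a constant if $n\ge k^3\ln N/B^2$, and also if $B\ge\sqrt k$. In these cases, $\sqrt N$ adaptive calls with arbitrary objectives do no better in the worst case than $\binom k2$ separate logistic fits followed by one linear system.

With $m=1$ and no bound on the scores, we may take $B$ so large that $\psi=1$. The worst-case risk of reductions with at most $\sqrt N$ calls then stays bounded away from zero for every $n$. Theorem 3, in contrast, does not involve $B$.

These are worst-case statements about reductions that treat the learner as a black box. A particular class may have structure that helps. For example, joint training over a convex class is a convex problem. We have not optimized the constants, including the exponent 200. Theorem 5 covers statistical query algorithms, and we do not prove hardness for all polynomial-time algorithms.

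Wu et al. (2004) found that a multi-class random forest beat coupled two-class forests on their data sets with many classes. Our results do not analyze forests. They do show that a gap in this direction, growing with $k$, can arise from the two-class decomposition itself, so that no choice of coupling rule removes it.

## Appendix A. Proof of Theorem 2

Let $\rho(\mathbf p,\mathbf q)=\sum_i\sqrt{p_iq_i}$, so that $H^2=2-2\rho$. Multiplying (6) by $p_i/q_i$ and summing over $i$ gives

$$\sum_Ap(A)\,(Z_A-1)=0,\qquad\text{where }Z_A=\sum_{i\in A}\frac{r_i^Ap_i^A}{q_i^A}. \tag{9}$$

For positive numbers $p,q,r$, the arithmetic-geometric mean inequality gives

$$\frac{rp}q+\sqrt{pq}+\sqrt{pq}+r\ge4\sqrt{rp}.$$

Apply this to $p_i^A,q_i^A,r_i^A$ and sum over $i\in A$. We obtain $Z_A-1\ge H^2(\mathbf p^A,\mathbf q^A)-2H^2(\mathbf p^A,\mathbf r^A)$. By (9),

$$\sum_Ap(A)H^2(\mathbf p^A,\mathbf q^A)\le2\sum_Ap(A)H^2(\mathbf p^A,\mathbf r^A). \tag{10}$$

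Next we use Lagrange's identity, first for all classes and then inside each block. As every pair lies in a block,

$$1-\rho(\mathbf p,\mathbf q)^2=\sum_{i<j}\big(\sqrt{p_iq_j}-\sqrt{p_jq_i}\big)^2\le\sum_Ap(A)q(A)\big(1-\rho(\mathbf p^A,\mathbf q^A)^2\big).$$

Since $q(A)\le1$ and $H^2/2\le1-\rho^2\le H^2$, it follows that $H^2(\mathbf p,\mathbf q)\le2\sum_Ap(A)H^2(\mathbf p^A,\mathbf q^A)$. Combining this with (10) proves the theorem. □

## Appendix B. Proofs of Theorems 3 and 4

We use a conditional form of a classical likelihood bound (see Barron and Cover, 1991).

**Lemma 6** *Let $A$ be a set of classes, and let $\mathcal F$ be a fixed finite set of maps from $\mathcal X$ to positive probability vectors on $A$. For $\mathbf r\in\mathcal F$, put*

$$L(\mathbf r)=\prod_{t:\,y_t\in A}\frac{r_{y_t}(\mathbf x_t)}{p^A_{y_t}(\mathbf x_t)},\qquad\Delta(\mathbf r)=E_{\mathbf x}\big[p(A)H^2(\mathbf p^A,\mathbf r)\big].$$

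*If an estimate $\hat{\mathbf r}\in\mathcal F$ always satisfies $L(\hat{\mathbf r})\ge e^{-n\eta}$, then $E\,\Delta(\hat{\mathbf r})\le2\ln|\mathcal F|/n+\eta$.*

**Proof.** For fixed $\mathbf r$, independence gives $E\sqrt{L(\mathbf r)}=(1-\Delta(\mathbf r)/2)^n\le e^{-n\Delta(\mathbf r)/2}$. Hence

$$E\,e^{n(\Delta(\hat{\mathbf r})-\eta)/2}\le\sum_{\mathbf r\in\mathcal F}e^{n\Delta(\mathbf r)/2}\,E\sqrt{L(\mathbf r)}\le|\mathcal F|.$$

Jensen's inequality completes the proof. □

**Proof of Theorem 3.** By (2), $\mathbf p^A$ is the softmax of $(f_i)_{i\in A}$. It is therefore one of the at most $N^{|A|}$ candidates in step 1 of Algorithm 1. Lemma 6 with $\eta=0$ gives $E\,\Delta(\mathbf r^A)\le2|A|\ln N/n$. Now apply Theorem 2 and (5). □

**Proof of Theorem 4.** Let

$$\ell(F)=\frac1n\sum_t\Big(\ln\sum_je^{F_j(\mathbf x_t)}-F_{y_t}(\mathbf x_t)\Big),\qquad e_s=\ell(F^s)-\ell(f).$$

By the choice of $h$ and the convexity of $\ell$,

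$$\langle\nabla\ell(F^s),h-F^s\rangle\le\langle\nabla\ell(F^s),f-F^s\rangle\le-e_s.$$

The second derivative of $\ell$ in the direction $h-F^s$ is an average of variances of numbers in $[-2B,2B]$, so it is at most $4B^2$. Thus

$$e_{s+1}\le(1-\alpha_s)e_s+2B^2\alpha_s^2.$$

As $\alpha_0=1$, induction gives $e_s\le8B^2/(s+2)$ for $s\ge1$.

The step sizes are fixed, so $\mathbf q^J$ lies in a fixed set of at most $N^{kJ}$ maps. Put $u=k\ln N/n$. Lemma 6, applied to the set of all classes, gives

$$E\,H^2\le2Ju+8B^2/J\le8B\sqrt u+2u.$$

If $u\le1$, this is at most $10B\sqrt u$. If $u>1$, the claim follows from $H^2\le2$. □

## Appendix C. Proof of the Lower Bounds in Theorem 1

We use the instance of Section 5. The assumptions give

$$\kappa\ge k^{10m}\ge512\,k^m,\qquad T\le\kappa^{10}.$$

We also use $k\le3k'$ and $m\binom km\le k^m$.

**Lemma 7** *We have $|G|\le N$ and $(1+\chi^2(\nu_\pm\|\bar\nu))^K\le\kappa^2$.*

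**Proof.** A class in $S$ is an endpoint of at most $b=(m-1)\lceil K/k'\rceil$ inner points. Since $\lceil K/k'\rceil=\lceil n\gamma^2/k'^2\rceil$, the second term of (4) gives

$$b\le m+\frac{(m-1)n\gamma^2}{k'^2}\le m+\frac{9\ln N}{200}.$$

This also holds for $m=1$, where $b=0$. So $2^b\le\kappa^2$. A kit has at most $mV2^b$ members, and therefore

$$|G|\le k+\binom kmR\,mV2^b\le k+4k^m\kappa^{17}\le N.$$

For the second claim, identify the laws with their densities. Then

$$\chi^2(\nu_\pm\|\bar\nu)=\int\frac{(\nu_+-\nu_-)^2}{2(\nu_++\nu_-)}\le\int\big(\varphi(u-\gamma)-\varphi(u+\gamma)\big)^2du\le4\gamma^2\!\int(\varphi')^2\le\frac{160\gamma^2}{B^2}.$$

Here we used that $\varphi$ is absolutely continuous with $\int(\varphi')^2=4\pi^2/B^2$. By the third term of (4) and $B^2\ln N\ge16$,

$$K\gamma^2\le\gamma^2+\frac{n\gamma^4}{k'}\le\frac1{200}+\frac{3B^2\ln N}{40000}\le\frac{B^2\ln N}{1600}.$$

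Hence $(1+\chi^2)^K\le\exp(160K\gamma^2/B^2)\le N^{1/10}=\kappa^2$. □

**An ideal training set.** An *ideal* example has $\mathbf x$ uniform on $\mathcal E$. Its label is $i(\mathbf x)$ with probability $1/(1+e^{-\gamma\sigma_{\mathbf x}})$, and $j(\mathbf x)$ otherwise. Given $\sigma$, draw $n$ ideal examples independently of the masks and the kits.

By (8), the ideal label law is the true label law conditioned on the label being an endpoint. The other classes have total probability at most $ke^{-B}\le1/(100n)$. We can therefore couple the real and ideal training sets so that

$$P(\text{the two training sets differ})\le1/100. \tag{11}$$

**Runs on other classes.** Fix a test point $\mathbf x\in\mathcal E$, which the reduction may know. Let the oracle break ties lexicographically by the values of the functions on $\mathcal E$. For a finite set $P$ of functions, let $\mathrm{Run}(P)$ denote the execution of the reduction on the ideal training set when the oracle minimizes over $P^m$. All runs use the same internal random choices. We say that a run *leaves* $G_0$ if some answer contains a function outside $G_0$.

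**Lemma 8** *Let $P'\subseteq P$. If the first $s$ answers of $\mathrm{Run}(P)$ contain only members of $P'$, then they are also the first $s$ answers of $\mathrm{Run}(P')$.*

**Proof.** Use induction on $s$. Equal histories produce equal queries. If the lexicographically first minimizer over $P^m$ lies in $(P')^m$, then it is also the first minimizer over $(P')^m$. □

**Lemma 9** *$\mathrm{Run}(G)$ leaves $G_0$ with probability at most $1/100$.*

**Proof.** For a set $S$ of $m$ classes, put $G_S=G_0\cup\{f_i:i\in S\}$. Suppose that $\mathrm{Run}(G)$ leaves $G_0$, and consider the first answer at which it does. This answer contains at most $m$ true scores. So it and all earlier answers lie in some $G_S$, and by Lemma 8, $\mathrm{Run}(G_S)$ leaves $G_0$. It suffices to prove, for each fixed $S$, that

$$P\big(\mathrm{Run}(G_S)\text{ leaves }G_0\big)\le2m/\kappa. \tag{12}$$

Indeed, a union bound then gives at most $2k^m/\kappa\le1/256$.

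*Step 1: completing the true scores to a kit.* Build a kit $\mathcal K$ of type $S$ as follows. At inner points, use the true masks $U_{\mathbf x}$. For each $i\in S$, place the values of $f_i$ on its outer points at an independent uniform position among the $V$ outer parts. Draw the other $V-1$ parts afresh.

A kit includes all inner sign patterns, so $f_i\in\mathcal K$ for every $i\in S$. Thus $G_0\subseteq G_S\subseteq G_0\cup\mathcal K$. If $\mathrm{Run}(G_0\cup\mathcal K)$ does not leave $G_0$, then by Lemma 8 neither does $\mathrm{Run}(G_S)$. It is enough to prove (12) with $G_0\cup\mathcal K$ in place of $G_S$.

*Step 2: comparison with an independent kit.* Condition on $\sigma$, the ideal training set, all decoy kits, and the random choices of the reduction. The true masks are still independent with law $\nu_0$. Each outer point has only one endpoint in $S$. So the inner masks and the lists of outer parts of the different classes are mutually independent. All of them have the law prescribed in Section 5.2, except the lists of the left classes.

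Consider a left class in $S$. Its true outer part has law $\bigotimes\nu_{\sigma_{\mathbf x'}}$, where the product is over at most $K$ points $\mathbf x'$. Let $\Lambda$ be the density of this law with respect to $\bigotimes\bar\nu$. Under the latter law, $E\Lambda=1$, and $E\Lambda^2\le\kappa^2$ by Lemma 7.

The whole list $(w_1,\dots,w_V)$ has density $V^{-1}\sum_v\Lambda(w_v)$ with respect to the prescribed law. This density has variance at most $\kappa^2/V\le\kappa^{-2}$. By the Cauchy-Schwarz inequality, the list is within total variation distance $1/\kappa$ of the prescribed law.

Summing over the left classes in $S$, we may replace $\mathcal K$ by a kit $\mathcal K'$ of type $S$ that is independent of everything else. This changes the probability of leaving $G_0$ by at most $m/\kappa$.

*Step 3: symmetry.* In $\mathrm{Run}(G_0\cup\mathcal K')$, call a kit *hit* if some returned function belongs to it and to no other kit. At most $mT$ kits are hit. If the run leaves $G_0$, then $\mathcal K'$ is hit.

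The $R+1$ kits of type $S$ are independent and identically distributed. They are also independent of the other kits, the ideal training set, and the random choices of the reduction. The run depends on them only through their union. Hence each is hit with the same probability, which is at most $mT/(R+1)\le m/\kappa$. Together with Step 2, this proves (12). □

**Completion of the proof.** Let $\hat\sigma_{\mathbf x}$ be any guess of $\sigma_{\mathbf x}$ computed from the output of the reduction at $\mathbf x$.

First consider $\mathrm{Run}(G_0)$. Since $G_0$ is independent of $\sigma$ and of the ideal training set, the guess is a randomized test based on that training set. Condition on all the other signs. The two values of $\sigma_{\mathbf x}$ are equally likely, and the Kullback-Leibler distance between the corresponding laws of the training set is

$$\frac n{k'K}\,\gamma\tanh\frac\gamma2\le\frac{n\gamma^2}{2k'K}\le\frac12.$$

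By Pinsker's inequality, their total variation distance is at most $1/2$. So the guess is wrong with probability at least $1/4$. This is the usual step in the method of Assouad (1983).

By (11) and Lemmas 8 and 9, the actual execution, on the real training set and the class $G$, agrees with $\mathrm{Run}(G_0)$ with probability at least $0.98$. Hence in the actual execution

$$P(\hat\sigma_{\mathbf x}\ne\sigma_{\mathbf x})\ge1/5. \tag{13}$$

Write $i=i(\mathbf x)$ and $j=j(\mathbf x)$. Since $p_i+p_j\ge0.99$ and $\gamma\le1$,

$$\sigma_{\mathbf x}(p_i-p_j)=(p_i+p_j)\tanh(\gamma/2)\ge0.45\gamma. \tag{14}$$

For part (ii), let $\hat\sigma_{\mathbf x}=1$ if $q_i\ge q_j$, and $-1$ otherwise. When this guess is wrong, (14) gives $|(p_i-p_j)-(q_i-q_j)|\ge0.45\gamma$, and so $\|\mathbf p-\mathbf q\|_2^2\ge\gamma^2/10$. By (13), the expected loss at $\mathbf x$ is at least $\gamma^2/50=10^{-4}\psi$.

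For part (iii), let $\hat\sigma_{\mathbf x}=1$ exactly when the predicted class is $i$. When this guess is wrong, the predicted class is not the more probable endpoint. The other endpoint is the second most probable class, so the excess error is at least $0.45\gamma$. Its expectation is at least $0.09\gamma\ge\sqrt\psi/200$.

Both bounds hold for every $\mathbf x\in\mathcal E$, on average over the random instance. Averaging over $\mathbf x$ shows that each holds for some fixed instance. The distribution of $\mathbf x$ is the same in all these instances, so it may be given to the reduction. □

## Appendix D. Proof of Theorem 5

Put $L=N/k$, $M=k^2$, and $\lambda=3\ln k$. Index the features as $x_{i,a}$, with $1\le i\le k$ and $1\le a\le L$.

We first define a reference law $P_0$. Choose an ordered pair $(i,j)$ of distinct classes uniformly, and set $y=i$. For $l\in\{i,j\}$ and all $a$, draw $z_{l,a}$ independently and uniformly from $\{0,\dots,M-1\}$, and put $x_{l,a}=\lambda(z_{l,a}+1)$. All other features are zero. Given $\mathbf x$, the two orders of the pair are equally likely. So every classifier has error at least $1/2$ under $P_0$.

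For $\mathbf a=(a_1,\dots,a_k)$, define $\tilde P_{\mathbf a}$ in the same way, but condition the draws on

$$z_{i,a_i}\equiv z_{j,a_j}+1\pmod M.$$

Let $P_{\mathbf a}$ have the same law of $\mathbf x$, with $y$ drawn from the softmax of $(x_{l,a_l})_{l\le k}$. This is a model of the required form.

The largest score exceeds all others by at least $\lambda$, so the Bayes error is at most $ke^{-\lambda}=k^{-2}$. The largest score belongs to class $i$ unless $z_{i,a_i}=0$, which has probability $1/M$. Hence $P_{\mathbf a}$ and $\tilde P_{\mathbf a}$ are within total variation distance $2/k^2$.

Fix a query $\phi$. Given the pair $(i,j)$, put

$$\xi_{ab}=M\,I_{\{z_{i,a}\equiv z_{j,b}+1\}}-1,\qquad c_{ij}(a,b)=E_0[\phi\,\xi_{ab}\mid(i,j)].$$

Each $c_{ij}(a,b)$ is a difference of two expectations of $\phi$, so $|c_{ij}(a,b)|\le1$. Moreover,

$$\tilde E_{\mathbf a}\phi-E_0\phi=\frac1{k(k-1)}\sum_{i\ne j}c_{ij}(a_i,a_j). \tag{15}$$

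Under $P_0$ and given $(i,j)$, the $\xi_{ab}$ are pairwise independent, with mean zero and variance $M-1$. Bessel's inequality gives $\sum_{a,b}c_{ij}(a,b)^2\le M$. So at most $k^6$ entries of $c_{ij}$ exceed $k^{-2}$ in absolute value. Call these entries *large*.

Call $a$ *marked for class $i$* if it is the index belonging to class $i$ in a large entry of some $c_{ij}$ or $c_{ji}$. Each class has at most $2k^7$ marked indices. For uniform $\mathbf a$, the probability that at least $t$ of the $a_i$ are marked is at most

$$\binom kt\Big(\frac{2k^7}L\Big)^t\le\Big(\frac{2k^9}N\Big)^t\le N^{-t/2}.$$

Outside this event, at most $(t-1)(t-2)$ terms of (15) are large. Therefore

$$|E_{\mathbf a}\phi-E_0\phi|\le\frac{(t-1)(t-2)}{k(k-1)}+\frac3{k^2}\le\frac{(t-1)^2+3}{k^2}\le\frac{t^2}{k^2}. \tag{16}$$

Now fix the random choices of the algorithm and answer each query by $E_0\phi$. This determines a list of queries and an output classifier $h$, none of which depend on $\mathbf a$. Add $I_{\{h(\mathbf x)\ne y\}}$ to the list, which then has at most $N^{t/2}/2$ members.

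By a union bound, (16) holds for the whole list with probability at least $1/2$ over $\mathbf a$. On this event all answers are valid for $P_{\mathbf a}$, and $h$ has error at least $1/2-t^2/k^2$.

By averaging, there is a fixed $\mathbf a$ for which this event has probability at least $1/2$ over the algorithm's random choices. For this $\mathbf a$, answer $E_0\phi$ whenever that is valid, and answer exactly otherwise. □
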